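# Exact Regret Exponents for Averaged Posterior Sampling in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling can be steadied by drawing $N$ models and maximizing their average value, as in the practical form of Conservative Dual Policy Optimization (CDPO). We ask how much exploration survives this averaging under function approximation. We show that the model dimension moves from the coefficient of the regret into its exponent. For classes of covering dimension $d\ge1$ and polylogarithmic eluder dimension, the worst-case Bayesian regret with $N\ge2$ samples is $\tilde\Theta(T^{1-1/m})$, where $m=2+(N-1)d$. For linear bandits with $d$ unknown parameters and known offsets, the answer is $m=\max\{N,(N-1)(d-1)/2\}$. In particular, averaging two samples preserves $\sqrt T$ regret in linear bandits exactly when $d\le5$. We then show that averaging the sampled *policies* over time avoids this loss. It retains the regret bound of posterior sampling inside a trust region of any radius $\eta$, at an additive cost $\tilde\Theta(1/\eta)$ that does not depend on the dimension.

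## 1 Introduction

Posterior Sampling for Reinforcement Learning (PSRL) follows the optimal policy of one randomly drawn model [2, 3]. Its Bayesian regret is $\tilde O(\sqrt{d_Kd_ET})$, where $d_K$ and $d_E$ are the Kolmogorov and eluder dimensions of the model class [4]. However, its policy may change completely from one episode to the next.

Zhang [1] proposed CDPO to reduce this instability. CDPO plans in the least squares model and then, within a trust region, maximizes the posterior expectation of the value. The analysis in [1] concerns the exact expectation, while the practical algorithm replaces it by an average over $N$ sampled models.

This replacement matters. With the exact expectation, CDPO can stop exploring forever (Proposition 3.1). With finite $N$, the Monte Carlo error sometimes favors an uncertain policy. Is that error enough to find the optimal policy, and at what rate?

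In this work, we determine the rate. The error is enough, but in the worst case the agent explores only when all $N$ samples recommend nearly the same policy. As the target accuracy shrinks, such agreement becomes polynomially rare, with a power that depends on the dimension. A parametric problem therefore acquires a nonparametric regret rate. We prove matching upper and lower bounds for general model classes (Theorem 5.1) and for linear models (Theorem 5.2), where the exponent comes from the approximation of convex bodies by polytopes.

We also show that stability itself is cheap. A running average of PSRL policies moves by at most $1/t$ in episode $t$ and keeps the PSRL regret bound up to logarithms (Theorem 5.3).

## 2 Background

### 2.1 Episodic Model-Based Reinforcement Learning

There are $T\ge2$ episodes of $H$ transitions each. States lie in the Euclidean ball of radius $C\ge1$. A model $f\in\mathcal F$ is a transition kernel, and $f(x)$ denotes its mean next state at $x=(s,a)$. The initial distribution is known, and the return is a known function of the trajectory with values in $[0,1]$.

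We write $V^f_\pi$ for the expected return and $V^f_*=\max_\pi V^f_\pi$. A convex combination of policies is executed by drawing one component at the start of the episode. As in [1], we assume exact optimization oracles. Ties may be broken by any measurable rule.

The true model $f^*$ is drawn from a prior $\phi$ on $\mathcal F$. The history $\mathcal H_t$ contains everything the agent has observed or drawn before episode $t$, and $\mathbb E_t$ is expectation given $\mathcal H_t$. The least squares model $\hat f_t$ minimizes $\sum\|f(x)-s'\|^2$ over the observed transitions.

**Assumption 2.1 (Simulation Inequality).** For all $f,f'\in\mathcal F$ and all $\pi$,
$$|V^f_\pi-V^{f'}_\pi|\le L\,\mathbb E^{f'}_\pi\sum_{h=1}^H\|f(x_h)-f'(x_h)\|.$$

This is the consequence of Lipschitz values used in [1, 4]. It is in force throughout.

### 2.2 Regret and Model Complexity

The Bayesian regret is
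$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\big(V^{f^*}_*-V^{f^*}_{\pi_t}\big).$$

Let $\mathcal N(\alpha)$ be the least size of a subset of $\mathcal F$ that covers $\mathcal F$ to accuracy $\alpha$ in the distance $\sup_x\|f(x)-f'(x)\|$.

A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_i\|f(x_i)-f'(x_i)\|^2\le\epsilon^2$ and $\|f(x)-f'(x)\|>\epsilon$. The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for a common $\epsilon\ge\alpha$, each point is $\epsilon$-independent of the earlier ones [4, 5]. Put $d_E=\max\{1,\dim_E(\mathcal F,1/T)\}$.

**Definition 2.2 (Regular Class).** For real $d\ge1$, a class is *$d$-regular* if $\mathcal N(\alpha)=O(\alpha^{-d})$ and $\dim_E(\mathcal F,\alpha)$ is at most polylogarithmic in $1/\alpha$.

## 3 Exploration from Posterior Samples

We first review how exploration depends on the number of samples.

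**One Sample.** PSRL has regret $\tilde O(\sqrt T)$ on every regular class and under every prior [4]. The dimension $d$ affects only the coefficient.

**The Exact Expectation.** Sections 5.1 and 5.3 of [1] assert the same rate for CDPO with the exact posterior expectation. This assertion fails because of the classical incomplete learning of myopic agents [6].

**Proposition 3.1 (Linear Regret without Sampling).** There is a problem with two models and two actions on which CDPO with the exact expectation has regret at least $(T-1)/16$, for every trust-region radius.

*Proof.* A safe action returns $1/4$. A risky action returns a fair Bernoulli variable in the good model and $0$ in the bad model. The prior is uniform.

With probability $1/4$, the model is good and the first risky play, if there is one, returns $0$. Least squares then selects the bad model, and the posterior value of the risky action is $1/6$. Both updates choose the safe action from then on. Each safe play costs $1/4$. ∎

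Absorbing terminal states turn this into a discounted example. The argument in [1] sums confidence widths along the optimal policies of sampled models. Those policies are never executed, so their widths need not shrink.

**Several Samples.** Planning against several sampled MDPs appears in [7], and narrowing the sampling distribution was tested in [8]. The closest analysis is by Pant, Hegde and Srinivas [9]. They average Gaussian samples in finite-armed bandits and prove gap-dependent upper bounds that become polynomial in $T$ for larger $N$. Phan, Abbasi-Yadkori and Domke [10] show that under-dispersed approximate posteriors can cause linear regret. Neither work addresses the role of the model dimension.

## 4 Two Averaging Frameworks

### 4.1 Value Averaging

Fix $N\ge1$ and $\eta\in(0,1]$. In episode $t$, the algorithm $\mathrm{CDPO}_N$ makes two updates.

**Referential Update.** Compute $q_t\in\arg\max_\pi V^{\hat f_t}_\pi$.

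**Sampled Conservative Update.** Draw $f_{t,1},\dots,f_{t,N}$ independently from $\phi(\cdot\mid\mathcal H_t)$, and set
$$\hat V_t(\pi)=\frac1N\sum_{n=1}^NV^{f_{t,n}}_\pi,\qquad p_t\in\arg\max_\pi\hat V_t(\pi),\qquad \pi_t=(1-\eta)q_t+\eta p_t .$$

When an episode consists of one decision from a fixed state, we take $q_t$ and $p_t$ to be single actions. The mixtures $(1-\eta)q_t+\eta p$ then form exactly the total variation ball around $q_t$, so $\mathrm{CDPO}_N$ is Algorithm 1 of [1]. All our lower bounds use such problems. The two algorithms also agree on every MDP when $\eta=1$.

In other cases we impose the trust region on whole episodes, because the state-averaged constraint of [1] admits no general guarantee for $\eta<1$. To see this, take one decision from two initial states of probabilities $\eta$ and $1-\eta$. Action $0$ returns $1/2$. At the two states, action $1$ returns $(0,3/4)$ in the true model and $(1,0)$ in a second model. Let the prior be concentrated on the truth, and let least squares ties favor the second model. The whole trust region is then spent on correcting the first state. Action $1$ is never played, and each episode costs $(1-\eta)/4$.

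### 4.2 Policy Averaging

The alternative optimizes first and averages afterwards. Start from any policy $\pi_0$ and put $t_0=1/\eta$. In episode $t$, draw one model $f_t\sim\phi(\cdot\mid\mathcal H_t)$, compute $p_t\in\arg\max_\pi V^{f_t}_\pi$, and execute
$$\pi_t=\Big(1-\frac1{t+t_0}\Big)\pi_{t-1}+\frac{p_t}{t+t_0}=\frac{t_0\pi_0+p_1+\dots+p_t}{t+t_0}.\tag{1}$$

## 5 Analysis

We give the exponent of value averaging for regular classes and then for linear models. We then analyze policy averaging. Complete proofs are in Appendix A. In Sections 5.1 and 5.2, tildes hide powers of $\log T$, and constants may depend on $N$ and $d$.

### 5.1 Value Averaging on Regular Classes

**Theorem 5.1 (Exponent for Regular Classes).** Let $d\ge1$ and $m=2+(N-1)d$.

(a) On every $d$-regular class and under every prior, $\mathrm{CDPO}_N$ satisfies
$$\mathrm{BayesRegret}(T)=\tilde O\big(\eta^{-1/m}\,T^{1-1/m}\big).$$
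The constants may also depend on the class and on $L,H,C$.

(b) For $N\ge2$, there are a $d$-regular class and a prior, both independent of $T$, such that for every $\eta$ and every tie-breaking rule,
$$\mathrm{BayesRegret}(T)=\Omega\big(T^{1-1/m}/\log^3T\big).$$

*Proof sketch.* Suppose that, with posterior probability $\mu$, the optimal value exceeds the best posterior mean value by order $\epsilon$. Divide these models into $K\approx\epsilon^{-d}$ groups, each sharing a near-optimal policy. All samples fall in one group with probability at least $\mu^N/K^{N-1}$. When they do, $p_t$ must have value uncertainty of order $\epsilon$ or more. Such policies can be executed only about $\epsilon^{-2}$ times, which gives a learning time of $\epsilon^{-2-(N-1)d}$.

For the lower bound, a safe action wins whenever the samples disagree. The referential update may also explore. A random walk argument shows that, with constant probability, it leaves a constant fraction of the necessary exploration to the sampled update. ∎

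Part (a) recovers sublinear regret for every finite $N$. The $\sqrt T$ rate, however, holds on all regular classes only when $N=1$.

### 5.2 Value Averaging with Linear Models

A *linear problem of dimension $d$* has one decision from a fixed state. The next state $y\in[0,1]$ is also the return, and its mean is
$$f_\theta(a)=b_a+\langle\varphi_a,\theta\rangle,\qquad \theta\in\Theta\subset\mathbb R^d,\quad \|\theta\|\le1,\quad\|\varphi_a\|\le1.$$
The pairs $(b_a,\varphi_a)$ are known and form a compact set.

**Theorem 5.2 (Exponent for Linear Models).** Fix $N\ge2$, an integer $d\ge1$ and $\eta\in(0,1]$. The supremum of the Bayesian regret of $\mathrm{CDPO}_N$ over linear problems of dimension $d$ and over priors is
$$\tilde\Theta\big(T^{1-1/m}\big),\qquad m=\max\Big\{N,\ \frac{(N-1)(d-1)}2\Big\}.$$

The table lists some of these exponents, with the one-sample rate for comparison.

| | $d\le3$ | $d=4$ | $d=5$ | $d=6$ | $d=11$ |
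|---|---|---|---|---|---|
| $N=1$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $N=2$ | 1/2 | 1/2 | 1/2 | 3/5 | 4/5 |
| $N=3$ | 2/3 | 2/3 | 3/4 | 4/5 | 9/10 |
| $N=5$ | 4/5 | 5/6 | 7/8 | 9/10 | 19/20 |

The branch $m=N$ is ordinary under-exploration and already occurs with two actions. The second branch is geometric. Every sample may favor exploring, each in a different direction, while their average does not.

The parameters that discourage exploration form a convex set. To accuracy $\delta$, its complement is covered by about $\delta^{-(d-1)/2}$ half-spaces, and samples in a common half-space cannot cancel. Applying this separately at each scale of uncertainty also removes the additive $2$ in Theorem 5.1.

### 5.3 Efficiency of Policy Averaging

**Theorem 5.3 (Dimension-Free Cost of a Trust Region).** Let $k=\log(e\,\mathcal N(1/T))$. Under (1), the trajectory laws of $\pi_t$ and $\pi_{t-1}$ are within total variation $\min\{\eta,1/t\}$ in every model. For every class and prior,
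$$\mathrm{BayesRegret}(T)=O\Big(LHC\log(2CT)\big(\sqrt{d_EkT}+d_E\big)+\frac{\log(1+\eta T)}\eta\Big),$$
with an absolute constant. Conversely, there is a problem with two models on which every algorithm whose consecutive trajectory laws are within $\eta$ has regret $\Omega(\min\{T,1/\eta\})$.

The total movement of the policy is at most $\log(1+\eta T)$, whatever the dimension and horizon. Slow movement suffices because the eluder dimension controls the error of a new model through its error on *earlier* proposals. The running average keeps collecting data on exactly those proposals.

## 6 Conclusions & Future Work

We determined how well an agent explores when it maximizes the average value of several posterior samples. Monte Carlo error ensures sublinear regret, but the exponent deteriorates with both the number of samples and the dimension. Averaging policies over time gives small updates without this loss.

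Our results are worst-case statements about fresh, exact posterior samples. They leave open the behavior of persistent ensembles and the possible benefits of value averaging under particular priors. It would also be useful to obtain Theorem 5.3 with a single Markov policy in place of a mixture.

## References

[1] S. Zhang. Conservative dual policy optimization for efficient model-based reinforcement learning. NeurIPS, 2022.

[2] M. Strens. A Bayesian framework for reinforcement learning. ICML, 2000.

[3] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[4] I. Osband, B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.

[5] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[6] M. Rothschild. A two-armed bandit theory of market pricing. J. Economic Theory, 1974.

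[7] C. Dimitrakakis. Robust Bayesian reinforcement learning through tight lower bounds. EWRL, 2011.

[8] O. Chapelle, L. Li. An empirical evaluation of Thompson sampling. NeurIPS, 2011.

[9] K. A. Pant, A. Hegde, K. V. Srinivas. Thompson sampling with virtual helping agents. arXiv:2209.08197.

[10] M. Phan, Y. Abbasi-Yadkori, J. Domke. Thompson sampling with approximate inference. NeurIPS, 2019.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approximation Theory, 1974.

[12] P. Jaiswal, D. Pati, A. Bhattacharya, B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.

[13] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[14] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.

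[15] C. Dann, M. Mohri, T. Zhang, J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.

[16] H. Zhong et al. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

[17] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[18] S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.

[19] N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. ICML, 2024.

[20] H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.

## A Proofs

### A.1 A Reduction for Both Upper Bounds

Let $\mathcal F_t$, $\omega_t$ and $\beta$ be as in Lemma B.1. Define
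$$\bar V_t(\pi)=\mathbb E_tV^{f^*}_\pi,\qquad g_t=\sup_\pi\bar V_t(\pi),\qquad \xi_t=\phi(\mathcal F\setminus\mathcal F_t\mid\mathcal H_t),$$
$$w_t(\pi)=\sup_{f\in\mathcal F_t}|V^f_\pi-\bar V_t(\pi)|,\qquad X_t(\epsilon)=\{f\in\mathcal F_t:V^f_*>g_t+\xi_t+3\epsilon\}.$$
Let $\mu_t(\epsilon)$ be the posterior mass of $X_t(\epsilon)$. Lemma B.1 gives $\sum_t\mathbb E\xi_t\le1$.

**Lemma A.1.** Put $D=3+8L^2H\big[H+d_E(8\beta\log(2CT)+4HC^2)\big]$. Then $\mathrm{CDPO}_N$ satisfies
$$\mathbb E\sum_t\big[(1-\eta)w_t(q_t)^2+\eta\,w_t(p_t)^2\big]\le D,\tag{2}$$
$$\mathrm{BayesRegret}(T)\le6+3\sqrt{DT/\eta}+3\log T\sum_t\mathbb E\sup_{1/T\le\epsilon\le1}\epsilon\,\mu_t(\epsilon).\tag{3}$$

*Proof.* We have $w_t(\pi)\le\xi_t+\sup_{f,f'\in\mathcal F_t}|V^f_\pi-V^{f'}_\pi|$. If $f^*\in\mathcal F_t$, Assumption 2.1 bounds the supremum by $2L\,\mathbb E^{f^*}_\pi\sum_h\omega_t(x_h)$. Since $w_t\le1$,
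$$w_t(\pi)^2\le\mathbf 1\{f^*\notin\mathcal F_t\}+2\xi_t+8L^2H\,\mathbb E^{f^*}_\pi\sum_h\omega_t(x_h)^2 .$$
Along the executed trajectories, splitting the integral at $1/T$ and using Lemma B.1 gives
$$\sum_{t,h}\omega_t(x_{t,h})^2=\int_0^{2C}2\epsilon\,\#\{(t,h):\omega_t(x_{t,h})>\epsilon\}\,d\epsilon\le H+d_E\big(8\beta\log(2CT)+4HC^2\big).$$
This proves (2).

Given $\mathcal H_t$, the samples are independent of $f^*$. The conditional regret of episode $t$ is therefore
$$\big(\mathbb E_tV^{f^*}_*-g_t\big)+\big(g_t-\mathbb E_t\bar V_t(\pi_t)\big).$$
The first term is at most
$$2\xi_t+3\int_0^1\mu_t(\epsilon)\,d\epsilon\le2\xi_t+\frac3T+3\log T\sup_{1/T\le\epsilon\le1}\epsilon\,\mu_t(\epsilon).$$

For the second term, every fixed $\pi$ has $\bar V_t(\pi)=\mathbb E_t\hat V_t(\pi)\le\mathbb E_t\hat V_t(p_t)$. Hence
$$g_t\le\mathbb E_t\hat V_t(p_t)\le\mathbb E_t\big[\bar V_t(p_t)+w_t(p_t)\big]+\xi_t.$$
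Since $q_t$ is optimal for $\hat f_t\in\mathcal F_t$, we also have $\bar V_t(q_t)\ge\bar V_t(p_t)-w_t(p_t)-w_t(q_t)$. The second term is thus at most $\xi_t+\mathbb E_t[2w_t(p_t)+(1-\eta)w_t(q_t)]$. Summing and applying Cauchy–Schwarz with (2) proves (3). ∎

On a regular class, $D=\tilde O(1)$. We will also use the following consequence of Jensen's inequality. If $K$ sets cover a set of posterior mass $\mu$, then
$$\mathbb P(\text{one of the sets contains all $N$ samples}\mid\mathcal H_t)\ge\mu^N/K^{N-1}.\tag{4}$$
To obtain (4), make the sets disjoint and sum the $N$th powers of their masses.

### A.2 Proof of Theorem 5.1(a)

Cover $\mathcal F$ to accuracy $\epsilon/(2LH)$. This divides $X_t(\epsilon)$ into $K=O(\epsilon^{-d})$ groups. By Assumption 2.1, the optimal policy of a group's center is $\epsilon$-optimal throughout the group.

If all samples lie in one group, then $\hat V_t(p_t)>g_t+2\epsilon\ge\bar V_t(p_t)+2\epsilon$. The samples belong to $\mathcal F_t$, so $w_t(p_t)>2\epsilon$. By (4) and $m\ge N$,
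$$I_t:=\mathbb E_tw_t(p_t)^2\gtrsim\epsilon^{2+(N-1)d}\mu_t(\epsilon)^N\ge\big(\epsilon\,\mu_t(\epsilon)\big)^m.$$

Jensen's inequality and (2) give $\sum_t\mathbb EI_t^{1/m}\le T(D/(\eta T))^{1/m}$. Substitute this into (3). If $D\le\eta T$, the term $\sqrt{DT/\eta}$ obeys the same bound because $m\ge2$. Otherwise the trivial regret bound $T$ suffices. ∎

### A.3 Proof of the Upper Bound in Theorem 5.2

Offsets cancel in differences of models. By Lemma B.2, linear problems are therefore $d$-regular with constants depending only on $d$. Thus $\beta,D=\tilde O(1)$ uniformly over these problems.

**Uncertainty of actions.** Let $a_t$ be the executed action, and put
$$\Lambda_t=I+\sum_{i<t}\varphi_{a_i}\varphi_{a_i}^\top,\qquad R=\sqrt{\beta+4},\qquad\ell_t(a)=R\|\Lambda_t^{-1/2}\varphi_a\|\le R.$$
We have $\det\Lambda_{t+1}=(1+\ell_t(a_t)^2/R^2)\det\Lambda_t$. Since $u\le2\log(1+u)$ on $[0,1]$, the usual elliptical potential bound $\sum_t\ell_t(a_t)^2\le2R^2d\log(1+T)$ follows. Now setting $I_t=\mathbb E_t\ell_t(p_t)^2$, we obtain
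$$\sum_t\mathbb EI_t=\tilde O(1/\eta).\tag{5}$$

Fix $t$ and $\epsilon\in[1/T,1]$. Use the coordinates $z=\Lambda_t^{1/2}(\theta-\hat\theta_t)/R$, where $\hat\theta_t$ is the least squares parameter. In these coordinates $\mathcal F_t$ lies in the unit ball $\mathbb B$. The value of action $a$ extends to an affine function $v_a(z)$ whose gradient has norm $\ell_t(a)$. For models in $\mathcal F_t$,
$$v_a(z)\le\bar V_t(a)+2\ell_t(a)+\xi_t.\tag{6}$$

**Scales.** Let $J=\lceil\log_2(R/\epsilon)\rceil\ge1$. For $0\le j\le J$, define
$$\psi_j(z)=\sup\{v_a(z):\ell_t(a)\le2^j\epsilon\},\qquad c_j=g_t+\xi_t+(2+j/J)\epsilon.$$
Each $\psi_j$ is either convex and $2^j\epsilon$-Lipschitz, or identically $-\infty$.

On $X_t(\epsilon)$ we have $\psi_J>c_J$, and (6) gives $\psi_0\le c_0$. Assign each model in $X_t(\epsilon)$ to the first $j\ge1$ with $\psi_j(z)>c_j$. Let $\mu_{t,j}$ be the posterior mass assigned to $j$.

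**Convex cells.** Put $Q_j=\{z\in\mathbb B:\psi_j(z)\le c_{j-1}\}$. By Lipschitz continuity, every model assigned to $j$ is at distance more than $2^{-j}/J$ from $Q_j$. Lemma B.3 therefore covers these models by
$$K_j\lesssim(J2^j)^{(d-1)/2}$$
open half-spaces, each disjoint from $Q_j$. If $Q_j$ is empty, use the whole space instead.

Intersect each of these sets with $\{z\in\mathbb B:\psi_{j-1}(z)\le c_{j-1}\}$. The resulting cells are convex and still cover the models assigned to $j$. Throughout each cell,
$$\psi_j>c_{j-1}\ge\psi_{j-1}.$$

If all samples lie in one cell, so does their mean $\bar z$. Since $\hat V_t(a)=v_a(\bar z)$, every maximizer then has $\ell_t(p_t)>2^{j-1}\epsilon$. By (4),
$$I_t\ge4^{j-1}\epsilon^2\mu_{t,j}^N/K_j^{N-1}.$$

**Summation.** We have $m\ge N\ge2$, $m\ge(N-1)(d-1)/2$ and $2^j\le2R/\epsilon$. Hence
$$\mu_{t,j}^m\le\mu_{t,j}^N\lesssim J^m2^{j(m-2)}\epsilon^{-2}I_t\le(2RJ/\epsilon)^mI_t.$$
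Taking $m$th roots and summing over $j$ gives $\epsilon\,\mu_t(\epsilon)\lesssim RJ^2I_t^{1/m}$. Now (3), (5) and Jensen's inequality finish the proof. ∎

### A.4 A Hard Family of Problems

Let $U$ be a set of $K$ unit vectors, and let $r,\gamma\in(0,1]$ satisfy
$$1-r\le\langle u,u'\rangle\le1-\gamma\qquad\text{for distinct }u,u'\in U.$$
For an even integer $M$, put $\epsilon=1/(5\sqrt M)$. Define a linear problem as follows.

- The parameters are $\{0\}\cup\epsilon U$. The prior gives mass $1-\lambda\ge1/2$ to $0$ and mass $\lambda/K$ to each other parameter.
- Each $u\in U$ is a *risky* action, with a Bernoulli return of mean $(1+\langle u,\theta\rangle)/2$.
- One *safe* action returns $\frac12+\frac\epsilon2\big(1-\frac\gamma{2N}\big)$ deterministically.

**Lemma A.2.** There are absolute constants $\kappa\in(0,1)$ and $M_0$ with the following property. Put $\rho=K(2e\lambda/K)^N$, and suppose
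$$M\ge M_0,\qquad 2Ke^{-1/(2r^2)}\le\kappa/4,\qquad 2M\le T\le\frac{\kappa M}{8\rho}.$$
Then, for every $\eta$ and every tie-breaking rule, $\mathrm{CDPO}_N$ has regret at least $\kappa\lambda\gamma\epsilon T/(16eN)$.

*Proof.* Let $u_i$ be the $i$th risky action played, and let $\zeta_i=2y-1$ encode its outcome. If fewer than $M$ risky plays occur in $T$ episodes, append plays of a fixed risky action until there are $M$.

Under the law $\mathbb P_0$ of parameter $0$, each $\zeta_i$ is a fair sign independent of everything preceding it. Define
$$S_n=\sum_{i\le n}\zeta_i,\qquad W_n(u)=\sum_{i\le n}\big(1-\langle u_i,u\rangle\big)\zeta_i.$$
Let $A$ be the event that all three of the following hold:

1. $|S_n|\le3\sqrt M$ for all $n\le M$.
2. $S_n\le-\sqrt M$ for $M/2\le n\le M$.
3. $|W_n(u)|\le\sqrt M$ for all $n\le M$ and $u\in U$.

Brownian motion satisfies strict versions of the rescaled conditions 1 and 2 with positive probability. By Donsker's theorem, these two conditions hold with probability at least some absolute $\kappa>0$ once $M\ge M_0$. The martingales $W_n(u)$ have increments bounded by $r$. By the maximal Azuma inequality, condition 3 fails with probability at most $2Ke^{-1/(2r^2)}$. Thus $\mathbb P_0(A)\ge3\kappa/4$.

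Fix $u\in U$ and write $\nu_i=\epsilon\langle u_i,u\rangle$. The hypotheses force $r<1$, so $0<\nu_i\le\epsilon$. Also, $\sum_{i\le n}\nu_i\zeta_i=\epsilon(S_n-W_n(u))$. On $A$, the likelihood ratio of $\epsilon u$ to $0$ therefore satisfies
$$\Big|\log\prod_{i\le n}(1+\nu_i\zeta_i)\Big|\le4\epsilon\sqrt M+\epsilon^2M\le1\qquad(n\le M).\tag{7}$$
On $A$ and for $M/2\le n\le M$, the squared loss of $\epsilon u$ exceeds that of $0$ by
$$\frac14\sum_{i\le n}\big(\nu_i^2-2\nu_i\zeta_i\big)>0.\tag{8}$$

Call an episode *quiet* if $0$ is the unique least squares parameter and every other parameter has posterior mass at most $2e\lambda/K$. Quietness is determined by the history. By (7) and (8), on $A$ every episode preceded by $n\in[M/2,M)$ risky plays is quiet.

In a quiet episode, $q_t$ is the safe action. So is $p_t$, unless all $N$ samples equal the same nonzero parameter. Indeed, otherwise every $u$ has inner product at most $\epsilon(1-\gamma)$ with some sample, and hence at most $\epsilon(1-\gamma/N)$ with their mean. A risky play in a quiet episode thus has conditional probability at most $\rho$.

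Let $B$ be the event that fewer than $M$ risky plays occur in the $T$ episodes. On $A\setminus B$, at least $M/2$ risky plays occur in quiet episodes. Markov's inequality gives $\mathbb P_0(A\setminus B)\le2T\rho/M\le\kappa/4$, so $\mathbb P_0(A\cap B)\ge\kappa/2$.

On $A\cap B$, the extended experiment contains exactly $M$ risky plays. By (7), $\mathbb P_{\epsilon u}(B)\ge\kappa/(2e)$ for every $u$. On $B$ there are at least $T/2$ safe plays, and under $\epsilon u$ each costs $\epsilon\gamma/(4N)$. Averaging over the prior proves the claim. ∎

The proof restricts the agent's behavior only in quiet episodes. We use this fact in Section A.6.

### A.5 Proof of the Lower Bound in Theorem 5.2

Fix an even $M\ge M_0$, so that $\epsilon$ is a constant, and let $T$ be large.

For the first branch, take $K=1$, $\gamma=1$ and a small constant $r$. Let $\lambda$ be a small constant multiple of $T^{-1/N}$. Lemma A.2 gives regret $\Omega(T^{1-1/N})$.

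For the second branch, let $d\ge2$, $\lambda=1/2$ and $r=1/\log T$. Then $\rho=e^NK^{1-N}$. Choose a perfect $(d-1)$th power $K\asymp T^{1/(N-1)}$ large enough that $T\le\kappa M/(8\rho)$.

Place a cubic grid of $K$ points $v$ in the ball of radius $\sqrt r/2$ in $\mathbb R^{d-1}$, with spacing of order $\sqrt r\,K^{-1/(d-1)}$. Put $u=(\sqrt{1-\|v\|^2},v)$. Distinct points satisfy
$$r\ge1-\langle u,u'\rangle\ge\tfrac12\|v-v'\|^2\gtrsim rK^{-2/(d-1)}.$$
Since $Ke^{-1/(2r^2)}\to0$, Lemma A.2 applies with $\gamma\asymp rK^{-2/(d-1)}$. The regret is
$$\Omega\big(T^{1-2/((N-1)(d-1))}/\log T\big).\qquad∎$$

### A.6 Proof of Theorem 5.1(b)

**Blocks.** For each integer $j\ge j_0$, where $j_0$ is a large constant, take the problem of Section A.4 with
$$M_j=4^j,\quad\epsilon_j=2^{-j}/5,\quad K_j=\lceil2^{jd}\rceil,\quad r_j=1/j,\quad\gamma_j=1/(4j),\quad\lambda=1/2.$$
To construct $U_j$, choose $K_j$ unit vectors $v$ in dimension $O(j)$ with pairwise inner products at most $1/2$. Normalized random sign vectors do this with positive probability, by Hoeffding's inequality and a union bound. Then put $u=(\sqrt{1-r_j/2},\sqrt{r_j/2}\,v)$.

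Place the sets $U_j$ in mutually orthogonal subspaces. The actions are the elements of $\bigcup_jU_j$ and one safe action. A model is a pair $(j,\theta)$ with $\theta\in\{0\}\cup\epsilon_jU_j$. Its next state is $(y,1/j)$, where the return $y$ is generated as in Section A.4 with the parameters of block $j$. Give block $j$ prior mass proportional to $j^{-2}$. Assumption 2.1 holds with $L=H=1$.

**Covering number.** Call block $j$ *coarse* if $2^{-j}>\alpha$. The coarse blocks contain $O(\alpha^{-d})$ models. All other models have mean returns within $\alpha/10$ of each other at every action. Discretizing the coordinate $1/j$ covers them with $O(1/\alpha)$ models. Hence $\mathcal N(\alpha)=O(\alpha^{-d})$.

**Eluder dimension.** Consider a sequence that is independent at some precision $\alpha'\ge\alpha$. Its subsequences are also independent.

On the safe action and the actions of coarse blocks, the models are bounded linear maps into $\mathbb R^2$ of a bounded feature of dimension $O(\log^2(1/\alpha))$. By Lemma B.2, these actions account for $O(\log^3(1/\alpha))$ terms.

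At any other action, mean returns differ by at most $\alpha/10$. Two models at distance more than $\alpha'$ there must have squared difference more than $0.99\alpha'^2$ in the second coordinate. That difference is present at every action, so such a term has at most one predecessor. The class is therefore $d$-regular.

**Regret.** The first observation reveals the true block $j$ to the posterior. It also confines least squares to that block. Indeed, take $i\ne j$ and put $l=\min\{i,j\}$. On each observation, a model from block $i$ incurs loss at least $1/(4l^4)$ in the second coordinate. Relative to any model from block $j$, it saves at most $2^{-l}$ in the first coordinate. The loss exceeds the saving when $j_0$ is large.

Actions from other blocks have the same outcome law, with value $1/2$, under all models in block $j$. They affect neither likelihood ratios nor loss comparisons within the block. They are never chosen in quiet episodes, and they cost at least as much as the safe action. The proof of Lemma A.2 therefore applies conditionally on $j$.

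Put $T_j=\kappa M_jK_j^{N-1}/(8e^N)\asymp2^{jm}$. For large $T$, choose $j$ with $T_{j-1}<T\le T_j$. Since $m\ge3$, we have $T\ge2M_j$. Also $K_je^{-j^2/2}\to0$, so all hypotheses of Lemma A.2 hold. Block $j$ alone contributes regret
$$\Omega\big(j^{-2}\gamma_j\epsilon_jT\big)=\Omega\big(T^{1-1/m}/\log^3T\big).\qquad∎$$

### A.7 Proof of Theorem 5.3

The movement bound is immediate from (1). For the regret bound, define
$$\mathcal E(f,\pi)=\mathbb E^{f^*}_\pi\sum_h\|f(x_h)-f^*(x_h)\|^2.$$

**Error under the executed mixture.** Let $f'_t$ be an extra posterior sample, independent of $f^*$ and of episode $t$ given $\mathcal H_t$. We claim that
$$\sum_t\mathbb E\,\mathcal E(f'_t,\pi_t)\le\Gamma\qquad\text{for some }\Gamma=O(HC^2k).\tag{9}$$

Fix a smallest $1/T$-cover and a rule for rounding models to it. Let $Z$ and $Z'$ be the roundings of $f^*$ and $f'_t$. Let $O_t$ be everything the agent draws or observes in episode $t$, and let $\iota_t=I(Z;O_t\mid\mathcal H_t)$ be the conditional mutual information. The chain rule gives $\sum_t\iota_t\le k$.

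Within episode $t$, let $\hat s_h$ be the conditional mean of $s_{h+1}$ given everything the agent has seen or drawn before that transition. For a cover element $z$, put
$$Y(z)=\sum_h\|z(x_h)-\hat s_h\|^2\in[0,4HC^2].$$
Conditioning also on $Z$ gives a mean of $s_{h+1}$ within $1/T$ of $Z(x_h)$. By Pinsker's inequality, the squared distance between the means of two laws on the state space is at most $2C^2$ times their KL divergence. The chain rule within the episode then yields
$$\mathbb EY(Z)\le2H/T^2+4C^2\iota_t.$$

Given $\mathcal H_t$, the law of $(Z',O_t)$ is the product of the marginals of $(Z,O_t)$. Apply the Donsker–Varadhan inequality to $-Y/(4HC^2)$, using $e^{-u}\le1-u/2$ on $[0,1]$. This gives
$$\mathbb EY(Z')\le2\,\mathbb EY(Z)+8HC^2\iota_t.$$
Finally,
$$\sum_h\|f'_t(x_h)-f^*(x_h)\|^2\le4\big(2H/T^2+Y(Z)+Y(Z')\big).$$
Taking expectations and summing over $t$ proves (9).

**Error under earlier proposals.** For $i<t$, the policy $p_i$ is determined by $\mathcal H_t$ and has weight $1/(t+t_0)$ in $\pi_t$. Moreover, $(f_t,f^*,\mathcal H_t)$ and $(f'_t,f^*,\mathcal H_t)$ have the same law. Hence, for $n\le T$,
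$$\mathbb E\sum_{t\le n}\sum_{i<t}\mathcal E(f_t,p_i)\le(n+t_0)\Gamma.\tag{10}$$

**Regret.** Condition on $f^*$ and on all $f_t,p_t$. For each step $h$, draw independent points $x_t$ from the step-$h$ laws of the policies $p_t$ in $f^*$, and apply Lemma B.4. Take expectations, sum over $h$, and use Jensen's inequality with (10).

Posterior sampling gives $\mathbb EV^{f^*}_*=\mathbb EV^{f_t}_{p_t}$. Together with Assumption 2.1, this yields
$$\mathbb E\sum_{t\le n}\big(V^{f^*}_*-V^{f^*}_{p_t}\big)\le LH(1+2Cd_E)+2L\log(2CT)\sqrt{Hd_E(n+t_0)\Gamma}.$$
By (1), adding $t_0$ to the right side and dividing by $n+t_0$ bounds the expected regret of episode $n$. Sum over $n$, using $\sum_n(n+t_0)^{-1}\le\log(1+\eta T)$ and $\sum_n(n+t_0)^{-1/2}\le2\sqrt T$. This proves the upper bound.

**Necessity.** Let one of two actions, chosen uniformly, return $1$, and let the other return $0$. With probability at least $1/2$, the first policy puts mass at least $1/2$ on the wrong action. That mass remains at least $1/4$ while $(t-1)\eta\le1/4$. The regret is therefore $\Omega(\min\{T,1/\eta\})$. ∎

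## B Useful Lemmas

**Lemma B.1 (Confidence Sets; [4], Proposition 5 and Lemma 1).** Define
$$\mathcal F_t=\Big\{f\in\mathcal F:\sum_{i<t}\sum_h\|f(x_{i,h})-\hat f_t(x_{i,h})\|^2\le\beta\Big\},\qquad\omega_t(x)=\sup_{f,f'\in\mathcal F_t}\|f(x)-f'(x)\|.$$
There is a choice $\beta=O\big(C^2\log(HT\,\mathcal N(1/(HT)))\big)$ such that, for any algorithm, $f^*\in\bigcap_{t\le T}\mathcal F_t$ with probability at least $1-1/T$. Moreover, for every $\epsilon>0$,
$$\#\{(t,h):\omega_t(x_{t,h})>\epsilon\}\le(4\beta/\epsilon^2+H)\dim_E(\mathcal F,\epsilon).$$

The cited results apply because bounded states make the transition noise $C$-sub-Gaussian.

**Lemma B.2 (Linear Classes; [4], Proposition 2).** Consider a class of maps $x\mapsto A\varphi(x)$ into $\mathbb R$ or $\mathbb R^2$, with $\varphi(x)\in\mathbb R^p$ and $\|A\|,\|\varphi(x)\|=O(1)$. Its eluder dimension at precision $\alpha\le1/2$ is $O(p\log(1/\alpha))$.

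**Lemma B.3 (Polyhedral Approximation; [11]).** Let $Q$ be a nonempty compact convex subset of the unit ball $\mathbb B\subset\mathbb R^d$, and let $\delta\in(0,1]$. There is an intersection $P$ of $O_d(\delta^{-(d-1)/2})$ closed half-spaces with $Q\subseteq P\subseteq Q+\delta\mathbb B$.

**Lemma B.4 (Errors on Earlier Points).** Let $n\le T$ and $f^*,f_1,\dots,f_n\in\mathcal F$. For any points $x_1,\dots,x_n$, put $e_t(x)=\|f_t(x)-f^*(x)\|$ and $\Sigma=\sum_t\sum_{i<t}e_t(x_i)^2$. Then
$$\sum_te_t(x_t)\le1+2Cd_E+2\sqrt{d_E\Sigma}\,\log(2CT).$$

*Proof.* This is a version of the eluder coefficient bounds in [15, 16], based on the counting argument of [5]. Fix $\epsilon\ge1/T$ and $\tau>0$. At most $\Sigma/\tau$ indices have $\sum_{i<t}e_t(x_i)^2>\tau$.

Place the remaining indices with $e_t(x_t)>\epsilon$, in order, into $\lfloor\tau/\epsilon^2\rfloor+1$ lists. When $t$ arrives, some list has $\sum_ie_t(x_i)^2\le\epsilon^2$, and we append $t$ to that list. Each list is an $\epsilon$-independent sequence, so it has length at most $d_E$. Optimizing over $\tau$ gives
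$$\#\{t:e_t(x_t)>\epsilon\}\le d_E+2\sqrt{d_E\Sigma}/\epsilon.$$
Integrate over $\epsilon\in[1/T,2C]$. The interval $[0,1/T]$ contributes at most $1$. ∎

## C Additional Related Work

Recent work on tempered linear Thompson sampling [12] studies sampling distributions that are wider than the posterior. Value averaging narrows the distribution instead. It can also produce parameters outside the posterior's support, which is the mechanism behind our dimension-dependent lower bounds.

The update (1) is a fictitious-play average. It resembles the mixture step of Conservative Policy Iteration [13] and the policy covers of [14]. Its analysis combines the eluder coefficient [15, 16] with information-theoretic arguments for a quantized model [17, 18].

Low-switching algorithms [19, 20] provide a different kind of stability under general function approximation, with switching bounds that grow at least linearly in the eluder dimension. Spreading each switch over $1/\eta$ episodes would multiply the cost of the trust region by that dimension. Theorem 5.3 has no such factor.
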